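# Admissible shifts of unsymmetric kernel matrices and a characterization of the Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

For finitely smooth kernels, Wenzel and Iske showed that the shifted kernel matrix $k(X+b,X)$ is spectrally equivalent to $k(X,X)$ if the shift $b$ is small compared to the separation distance $q_X$. We ask how large the shift may be.

For mixtures of Gaussians on $\mathbb R^d$, which include the Matérn kernels and the inverse multiquadrics, the symmetric part of $k(X+b,X)$ stays positive definite for $\|b\|\le q_X/d$, whatever the smoothness and the shape parameter. For these kernels and $d=1$ we find the exact constant of the spectral equivalence. The order $1/d$ is optimal: as $d\to\infty$, every continuous, strictly positive definite, translation invariant kernel loses definiteness for some $X\subset\mathbb R^d$ and some shift of length at most $(\pi e+o(1))\,q_X/d$.

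We then ask for invertibility only. For $d\ge2$, the Gaussians are the only kernels of the latter class for which $k(X+b,X)$ is invertible for all $X$ and all $b$.

## 1 Introduction

Let $k(x,z)=\Phi(x-z)$ be a kernel on $\mathbb R^d$. Throughout, $\Phi$ is real, continuous, even and strictly positive definite. For pairwise distinct points $X=\{x_1,\dots,x_n\}$ and $b\in\mathbb R^d$ we consider

$$k(X+b,X)=\big(\Phi(x_i-x_j+b)\big)_{i,j=1}^n .$$

This is the matrix of interpolation at $X+b$ with centers $X$. It also arises in the stability analysis of least squares approximation [8, 12] and of convolutional kernels [15]. We write $A_+=(A+A^\top)/2$ and, for $n\ge2$, $q_X=\frac12\min_{i\ne j}\|x_i-x_j\|$. Inequalities between symmetric matrices refer to the Loewner order.

Suppose that $\hat\Phi(\omega)\asymp(1+\|\omega\|^2)^{-\tau}$ with $\tau>d/2$, and that $X$ lies in a bounded set $\Omega$. Wenzel and Iske [15] proved

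$$\tfrac34\,k(X,X)\le k(X+b,X)_+\le k(X,X)\qquad\text{for }\|b\|<c\,q_X, \tag{1}$$

with an unspecified constant $c$ depending on $\tau,d,k,\Omega$. This suggests the following question.

> How far can a kernel matrix be shifted, and does the choice of the kernel matter?

The answer depends on the property that is to be preserved.

For *definiteness*, the kernel hardly matters. Define

$$c_d(k):=\sup\{c\ge0:\ k(X+b,X)_+\text{ is positive definite whenever }X\subset\mathbb R^d,\ \|b\|<c\,q_X\}.$$

For every mixture of Gaussians we prove

$$c_1(k)=1,\qquad \frac1d\le c_d(k)\le\frac{\pi e+o(1)}{d}\quad(d\to\infty). \tag{2}$$

The term $o(1)$ does not depend on $k$, and the upper bound holds for all kernels.

For *invertibility*, one family is exceptional. If $d\ge2$, the matrix $k(X+b,X)$ is invertible for all $X$ and $b$ exactly when $\Phi(x)=c\exp(-x^\top Mx)$. Every other kernel has a singular shifted matrix, even on equispaced collinear points.

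In both problems $X$ ranges over all finite subsets of $\mathbb R^d$. On a fixed bounded domain, our counterexamples occur for a suitable shape parameter.

Section 2 fixes notation and recalls the tools we need. Section 3 treats definiteness and Section 4 treats invertibility. Examples follow in Section 5 and open questions in Section 6. Three auxiliary proofs are given in the appendix.

## 2 Background

By Bochner's theorem, $\Phi(x)=\int\cos(\omega^\top x)\,d\sigma(\omega)$ for a finite, symmetric, positive measure $\sigma$. Hence for $\alpha\in\mathbb R^n$

$$\alpha^\top k(X+b,X)\alpha=\int\cos(\omega^\top b)\,P(\omega)\,d\sigma(\omega),\qquad P(\omega):=\Big|\sum_j\alpha_je^{i\omega^\top x_j}\Big|^2. \tag{3}$$

In particular, $k(X+b,X)_+\le k(X,X)$ always holds. By the Cauchy–Schwarz inequality, $\lambda_{\min}(A_+)$ is a lower bound for the smallest singular value of $A$.

We call $k$ a *Gaussian mixture* if

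$$\Phi(x)=\int_{(0,\infty)}e^{-t\|x\|^2}\,d\mu(t)$$

for a finite positive measure $\mu\ne0$. These are the radial kernels that are positive definite in every dimension and vanish at infinity [9]. Examples are the Gaussians, the inverse multiquadrics and the Matérn kernels. For the Matérn kernel with $\hat\Phi(\omega)\propto(1+\|\omega\|^2)^{-\tau}$ and $\nu=\tau-d/2>0$, one has $d\mu\propto t^{-\nu-1}e^{-1/(4t)}\,dt$. To a Gaussian mixture we attach the strictly positive definite kernel

$$k_b(x,z):=\int e^{-t(\|x-z\|^2+\|b\|^2)}\,d\mu(t).$$

It describes a shift of length $\|b\|$ perpendicular to $\mathbb R^d$.

A measurable function $f:\mathbb R\to[0,\infty)$ is *totally nonnegative* if $\det(f(s_i-t_j))\ge0$ for all $s_1<\dots<s_n$ and $t_1<\dots<t_n$. This property is preserved by affine changes of the variable, by multiplication with exponentials and by pointwise limits. If also $0<\int f<\infty$, then $f$ is a *Pólya frequency function*.

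We use three classical results.

- **Fekete's lemma** [6]. If all minors of a matrix formed from consecutive rows and consecutive columns are positive, then all its minors are positive.
- **Schoenberg's theorem** [10]. A Pólya frequency function satisfies $\int f(x)e^{-zx}dx=1/\Psi(z)$ in a strip around the imaginary axis, where
$$\Psi(z)=Ce^{-\gamma z^2+\delta z}\prod_j(1+\delta_jz)e^{-\delta_jz}.$$
Here $C>0$, $\gamma\ge0$, the numbers $\delta,\delta_j$ are real, and $0<\gamma+\sum\delta_j^2<\infty$.
- **Siegel's mean value theorem** [11]. For $d\ge2$ there is a probability measure on the lattices $\Lambda\subset\mathbb R^d$ of covolume one such that $\mathbb E\sum_{x\in\Lambda\setminus\{0\}}F(x)=\int F$ for all measurable $F\ge0$. The dual lattice $\Lambda^*$ has the same distribution as $\Lambda$.

## 3 Admissible shifts for the spectral equivalence

Each of the three parts of the first main result rests on one auxiliary statement, and we begin with these.

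### 3.1 Preliminary estimates

The first one is a packing estimate. Put $r_{ij}=\|x_i-x_j\|$ and

$$R_m(t):=\max_i\sum_{j\ne i}r_{ij}^m\,e^{-tr_{ij}^2}.$$

**Proposition 1.** *Let $d\ge2$ and $2q_X=1$. Then $R_0(3d)\le\frac1{40}$, $R_2(3d)\le\frac1{40}$ and $R_0(3d-3)\le1$.*

*Proof.* By comparing volumes, at most $(2r+1)^d-1\le(3^d-1)r^d$ other points lie within distance $r\ge1$ of $x_i$. For $r\ge1$ we have $r^me^{-tr^2}\le e^{-t}r^{-(2t-m)}$. Integration by parts therefore gives

$$R_m(t)\le(3^d-1)\,e^{-t}\,\frac{2t-m}{2t-m-d}\qquad\text{if }2t-m>d.$$

In the three cases, the fraction is at most $\frac65$, $\frac54$ and $\frac32$. The claims follow from $(3^d-1)e^{-3d}\le8e^{-6}<\frac1{50}$. ∎

The second one concerns the univariate heat kernel $p_s(x)=(4\pi s)^{-1/2}e^{-x^2/(4s)}$. Put

$$E_s(y):=\sum_{j\in\mathbb Z}(-1)^jp_s(j+y),\qquad f_s(b):=-2E_s'(\tfrac12-b).$$

**Proposition 2.** *Let $s>0$ and $0\le b<\frac12$. Then*

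$$0<E_s(b)\le\cos(\pi b)E_s(0),\qquad f_s(b)\ge\cos(\pi b)f_s(0)>0. \tag{4}$$

*Moreover, if $z=0$ or $|z|\ge\frac12$, then*

$$p_s(z+b)+p_s(z-b)=2E_s(b)\,\mathbf 1_{\{z=0\}}+\int_0^sf_u(b)\big[p_{s-u}(z+\tfrac12)+p_{s-u}(z-\tfrac12)\big]du. \tag{5}$$

Identity (5) is the classical decomposition of a Brownian path at its exit from $(-\frac12,\frac12)$. Appendix A gives an analytic proof.

The third one provides a single configuration that will serve as a counterexample for all kernels.

**Proposition 3.** *Let $\kappa>\pi e$. For all sufficiently large $d$ there are $X\subset\mathbb R^d$, $b\in\mathbb R^d$ and $\alpha\in\mathbb R^{|X|}$ such that $0<\|b\|\le\kappa q_X/d<q_X$, $\sum_j\alpha_j=0$ and*

$$\sum_{i,j}\alpha_i\alpha_j\log\|x_i-x_j+b\|>0 .$$

The proof is in Appendix B.

### 3.2 Spectral equivalence and its range

**Theorem 4 (Main result 1).**

**(a)** *Let $d\ge2$ and let $k$ be a Gaussian mixture. If $\eta:=d\|b\|/q_X\le1$, then*

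$$\big(1-\tfrac78\eta^2\big)\,k_b(X,X)\le k(X+b,X)_+\le\big(1+\tfrac78\eta^2\big)\,k_b(X,X).$$

**(b)** *Let $d=1$, let $k$ be a Gaussian mixture, let $q>0$, and put $E(b):=\sum_{j\in\mathbb Z}(-1)^j\Phi(2qj+b)$. If $q_X\ge q$ and $|b|\le q$, then $k(X+b,X)_+$ is positive definite, and*

$$k(X+b,X)_+\ge E(b)\,I,\qquad k(X+b,X)_+\ge\frac{E(b)}{E(0)}\,k(X,X).$$

*Both constants are best possible. If $q<|b|<3q$, then $k(X+b,X)_+$ has a negative eigenvalue for some $X$ with $q_X=q$.*

**(c)** *For every $\kappa>\pi e$ there is $d_0$ with the following property. For $d\ge d_0$ and every kernel $k$ on $\mathbb R^d$ as in Section 1, there are $X$ and $b$ with $\|b\|\le\kappa q_X/d$ such that $k(X+b,X)_+$ has a negative eigenvalue.*

The three parts together give (2).

*Proof of (a).* Gaussian mixtures are invariant under dilations, so we may assume $2q_X=1$. Then $\|b\|=\eta/(2d)$. Define

$$G_t=\big(e^{-tr_{ij}^2}\big)_{i,j},\qquad \tilde G_t=\big(e^{-tr_{ij}^2}\cosh(2t\,b^\top(x_i-x_j))\big)_{i,j}.$$

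We have

$$k_b(X,X)=\int e^{-t\|b\|^2}G_t\,d\mu(t),\qquad k(X+b,X)_+=\int e^{-t\|b\|^2}\tilde G_t\,d\mu(t).$$

It thus suffices to prove, for all $t>0$ and $\alpha\ne0$,

$$|\alpha^\top(\tilde G_t-G_t)\alpha|\le\tfrac78\eta^2\,\alpha^\top G_t\alpha. \tag{6}$$

*The case $t\ge3d$.* Proposition 1 gives

$$\tfrac{39}{40}I\le G_t\le\tfrac{41}{40}I. \tag{7}$$

For $z\ge0$ we have $\cosh(\eta z)-1\le\eta^2(\cosh z-1)\le\frac12\eta^2e^z$. We apply this with $z=tr_{ij}/d\le tr_{ij}^2/d$. It shows that the symmetric matrix $\tilde G_t-G_t$ has absolute row sums at most $\frac12\eta^2R_0(t-t/d)\le\frac12\eta^2$. Together with (7), this gives (6).

*The case $t\le3d$.* Let $\langle\cdot\rangle_t$ denote the mean with respect to the probability density proportional to $e^{-\|\omega\|^2/(4t)}P(\omega)$. By (3),

$$\frac{\alpha^\top\tilde G_t\alpha}{\alpha^\top G_t\alpha}=e^{t\|b\|^2}\,\langle\cos(\omega^\top b)\rangle_t. \tag{8}$$

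This is at most $e^{3\eta^2/8}\le1+\frac78\eta^2$.

For the lower bound, consider $M(t):=\langle\|\omega\|^2\rangle_t$. Its derivative is the variance of $\|\omega\|^2$ divided by $4t^2$, so $M$ is increasing. Applying $-\Delta$ to the Gaussian yields

$$M(t)\,\alpha^\top G_t\alpha=\sum_{i,j}\alpha_i\alpha_j\,(2dt-4t^2r_{ij}^2)\,e^{-tr_{ij}^2}.$$

We evaluate this at $t=3d$ and use Proposition 1 and (7). For all $t\le3d$ we obtain

$$M(t)\le M(3d)\le6d^2+\tfrac{36}{39}d^2\le7d^2.$$

Hence $\langle\cos(\omega^\top b)\rangle_t\ge1-\frac12\|b\|^2M(t)\ge1-\frac78\eta^2>0$, and (8) gives (6). ∎

*Proof of (b).* We may assume $2q=1$ and $b\ge0$. Write $\Phi=\int p_s\,d\tilde\mu(s)$ with a positive measure $\tilde\mu$. The series for $E$ converges by the Leibniz criterion, and dominated convergence gives $E=\int E_s\,d\tilde\mu(s)$. For $\alpha\ne0$ define the even function

$$g_s(y):=\sum_{i,j}\alpha_i\alpha_j\,p_s(x_i-x_j+y).$$

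First apply (5) with shift $0$ and $z=x_i-x_j+\frac12$. This is allowed because $|z|\ge\frac12$ for all $i,j$. Summation gives

$$2g_s(\tfrac12)=\int_0^sf_u(0)\,[g_{s-u}(0)+g_{s-u}(1)]\,du.$$

Now $g_s(0)+g_s(1)=\frac1{2\pi}\int e^{-s\omega^2}(1+\cos\omega)P(\omega)\,d\omega>0$. Therefore $g_s(\frac12)>0$ for all $s$. Since $E(\frac12)=0$, this proves both bounds and the definiteness for $b=\frac12$.

For $b<\frac12$, apply (5) with $z=x_i-x_j$, sum, and integrate against $\tilde\mu$. The result is

$$\alpha^\top k(X+b,X)\alpha=E(b)\|\alpha\|^2+J(b),\qquad J(b):=\int\!\!\int_0^sf_u(b)\,g_{s-u}(\tfrac12)\,du\,d\tilde\mu(s)\ge0.$$

As $E(b)>0$ by (4), this proves the first bound and the definiteness. Again by (4),

$$J(b)\ge\cos(\pi b)J(0)\ge\frac{E(b)}{E(0)}J(0),$$

which proves the second bound.

Finally take $X=\{1,\dots,n\}$ and $\alpha_j=(-1)^j$. For every real $b$, Cesàro summation gives

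$$\frac{\alpha^\top k(X+b,X)\alpha}{\|\alpha\|^2}=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)(-1)^j\Phi(j+b)\ \longrightarrow\ E(b)\qquad(n\to\infty).$$

So both constants are optimal. The function $E$ is even and satisfies $E(b+1)=-E(b)$. Hence the limit is negative for $\frac12<|b|<\frac32$. ∎

*Proof of (c).* Take $X,b,\alpha$ from Proposition 3 and put $\varrho_{ij}=\|x_i-x_j+b\|>0$. Let $\varphi(r)$ be the mean of $\Phi$ over the sphere of radius $r$. For $d\ge2$, the spherical means of $\cos(\omega^\top x)$ tend to zero for each $\omega\ne0$. Thus $\varphi(\infty)=\sigma(\{0\})<\varphi(0)$, because $\Phi$ is not constant. Since $\sum\alpha_j=0$, Frullani's formula gives

$$\int_0^\infty\sum_{i,j}\alpha_i\alpha_j\,\varphi(\lambda\varrho_{ij})\,\frac{d\lambda}\lambda=-\big(\varphi(0)-\varphi(\infty)\big)\sum_{i,j}\alpha_i\alpha_j\log\varrho_{ij}<0,$$

where the integral is improper. The integrand is therefore negative for some $\lambda$. It is the average over orthogonal matrices $Q$ of

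$$\sum_{i,j}\alpha_i\alpha_j\,\Phi\big(\lambda Q(x_i-x_j+b)\big).$$

So this sum is negative for some $Q$, and the pair $\lambda QX$, $\lambda Qb$ has the required properties. ∎

The comparison with $k_b$ in (a) is what makes the constants independent of the kernel. Indeed, for a sharply peaked kernel the diagonal entry $\Phi(b)$ can be much smaller than $\Phi(0)$. For Matérn kernels we can return to $k(X,X)$ and obtain an explicit constant in (1).

**Corollary 5.** *Let $d\ge2$ and $\hat\Phi(\omega)\propto(1+\|\omega\|^2)^{-\tau}$ with $\tau\ge(d+1)/2$. If $q_X\le1$ and $\|b\|\le q_X/(6d)$, then*

$$\tfrac34\,k(X,X)\le k(X+b,X)_+\le k(X,X).$$

*Proof.* Let $t_0=3d/(4q_X^2)$, so that (7) holds for $t\ge t_0$. Let $\delta$ be the mean of $1-e^{-t\|b\|^2}$ with respect to the normalized restriction of $\mu$ to $(t_0,\infty)$. For $t\le t_0$ we have $1-e^{-t\|b\|^2}\le\delta$. Using (7) for $t>t_0$, we get

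$$k(X,X)-k_b(X,X)\le\tfrac{41}{39}\,\delta\,k(X,X).$$

Since $1/(4t_0)\le\frac16$, the normalized restriction has density at most $e^{1/6}\nu t_0^\nu t^{-\nu-1}$. The mean of an increasing function under the density $\nu t_0^\nu t^{-\nu-1}$ decreases with $\nu$, and $\nu\ge\frac12$. Hence

$$\delta\le e^{1/6}\int_0^\infty\big(1-e^{-t\|b\|^2}\big)\tfrac12t_0^{1/2}t^{-3/2}dt=e^{1/6}\Big(\frac{3\pi}{4d}\Big)^{1/2}\eta\le1.29\,\eta.$$

For $\eta\le\frac16$ we have $(1-\frac78\eta^2)(1-\frac{41}{39}\cdot1.29\,\eta)\ge\frac34$. Theorem 4(a) now gives the lower bound, and (3) gives the upper bound. ∎

We close the section by comparing these results with earlier work. In contrast to (1), parts (a) and (b) have explicit constants, need no bounded domain, and cover infinitely smooth kernels. They do not cover the Wendland kernels, for which (1) holds.

As discussed in [15], the shifted estimates of [8] depend on $n$, with improvements for the Gaussian and in one dimension. The reduction of stability estimates to Gaussians is standard, see [7]. The frequency scale $d/q_X$ in the proof of (a) also occurs in the bounds for symmetric matrices in [4, 14].

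For centers on the integer grid, the half-spacing threshold in (b) is known from shifted cardinal interpolation [1], and for totally positive kernels see also [3]. For scattered points, the bound $k(X,X)\ge E(0)I$ and the semidefiniteness at $|b|=q$ can also be deduced from the extremal functions of Carneiro, Littmann and Vaaler [2]. We know of no earlier source for the ratio $E(b)/E(0)$ or for part (c).

## 4 Invertibility under arbitrary shifts

The matrix $k(X+b,X)$ can be invertible although its symmetric part is indefinite. We now determine the kernels for which this allows every shift. We need three consequences of Schoenberg's theorem. They are classical [5], and Appendix C recalls their proofs.

**Proposition 6.** *Let $f$ be a Pólya frequency function.*

1. *If $\int f(x)e^{cx}dx<\infty$ for all real $c$, then $f$ agrees almost everywhere with the exponential of a quadratic polynomial. In particular, $f$ cannot have compact support.*
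2. *If $f$ vanishes on $(-\infty,0)$ and is positive and continuous on $(0,\infty)$, then $f$ is $C^\infty$ on $(0,\infty)$.*
3. *Suppose that $f$ is positive and continuous for large $x$, and that $-x^{-1}\log f(x)\to\lambda<\infty$ as $x\to\infty$. Then $f(x)=e^{-\lambda x}\big(p(x)+O(e^{-\varepsilon x})\big)$ for a polynomial $p\ne0$ and some $\varepsilon>0$.*

**Theorem 7 (Main result 2).** *Let $d\ge2$ and let $\Phi:\mathbb R^d\to\mathbb R$ be continuous, even and strictly positive definite. The following are equivalent.*

- **(i)** *$k(X+b,X)$ is invertible for all finite $X$ and all $b\in\mathbb R^d$.*
- **(ii)** *The same holds for all $b$ and all sets $X=\{v,2v,\dots,nv\}$ with $v\ne0$ and $n\ge1$.*
- **(iii)** *$\Phi(x)=c\exp(-x^\top Mx)$ with $c>0$ and a symmetric positive definite matrix $M$.*

*Proof.* Under (iii) we have

$$k(X+b,X)=e^{-b^\top Mb}\,D^{-1}k(X,X)D,\qquad D=\operatorname{diag}\big(e^{2b^\top Mx_j}\big),$$

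so (i) holds. Clearly (i) implies (ii). From now on we assume (ii).

**Step 1: $\Phi$ is a Pólya frequency function on every line.** The determinant $\det(\Phi(b+(i-j)v))_{i,j=1}^n$ is continuous in $b$, never zero, and positive at $b=0$. So it is always positive.

As $b$ varies, these determinants include all minors of $(\Phi(b+(i-j)v))_{i,j\in\mathbb Z}$ with consecutive rows and columns. By Fekete's lemma, all minors of this matrix are positive. Replacing $v$ by $v/N$ and using continuity, we see that $t\mapsto\Phi(b+tv)$ is totally nonnegative.

The cases $n=1,2$ show that $\Phi>0$ and that $U:=-\log\Phi$ is strictly convex. Since $U$ is even, it grows at least linearly. Hence $\Phi$ is integrable on every line. The recession function

$$h(v):=\lim_{t\to\infty}U(b+tv)/t$$

does not depend on $b$. It is even and sublinear, with values in $(0,\infty]$ for $v\ne0$. In particular, $V:=\{h<\infty\}$ is a linear subspace.

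**Step 2: if $V\ne\mathbb R^d$, then (iii) holds.** By Proposition 6(1), $U$ is a quadratic polynomial on every line with direction outside $V$. Choose a basis of $\mathbb R^d$ consisting of such directions. Then $U$ is quadratic in each coordinate separately, so it is a polynomial. Its homogeneous parts of degree above two vanish outside $V$, and hence everywhere. Evenness and strict convexity now give (iii).

It remains to exclude the case that $h$ is a norm. After restricting $\Phi$ to a plane through the origin, we may assume $d=2$.

**Step 3: uniform asymptotics on a cone.** For integers $m\ge0$ and $N\ge1$, let $Z_{m,N}$ be the set of unit vectors $v$ for which some $a\in[1/N,N]$ satisfies

$$\big|t^{-m}e^{th(v)}\Phi(tv)-a\big|\le N/t\qquad\text{for all }t\ge1.$$

These sets are closed, and by Proposition 6(3) they cover the unit circle. By Baire's theorem, one of them contains an open arc. On this arc, $a=a(v)$ is continuous, being a uniform limit of continuous functions. On the open cone $\mathcal C$ over the arc we thus have

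$$\Phi(z)=e^{-h(z)}\|z\|^m\big(a(z/\|z\|)+O(1/\|z\|)\big)\qquad(\|z\|\to\infty), \tag{9}$$

uniformly, with $a$ positive and continuous.

**Step 4: $h$ is not linear on $\mathcal C$.** Suppose that $h$ equals a linear functional $\xi$ on $\mathcal C$. Fix $v\in\mathcal C$ and $w\ne0$ with $\xi(w)=0$. For $T\ge1$ consider

$$g_T(y):=T^{-m}e^{Th(v)}\,\Phi\big(T(v+yw)\big).$$

These functions are totally nonnegative and log-concave. Let $T\to\infty$. For $y$ near $0$, they converge to a positive limit by (9). For all large $|y|$ they converge to $0$, because then $h(v+yw)>h(v)$.

Log-concavity and the convergence near $0$ make the family locally uniformly bounded. The functions are also unimodal, so Helly's theorem gives a pointwise convergent subsequence. Its limit is a Pólya frequency function with compact support. This contradicts Proposition 6(1).

**Step 5: rescaling at a point where $h$ is not linear.** By Step 4 there is a unit vector $v\in\mathcal C$ such that $h$ is not linear on any neighborhood of $v$. Choose a linear functional $\xi\le h$ with $\xi(v)=h(v)$, and $w\ne0$ with $\xi(w)=0$. The convex function

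$$H(s):=h(v+sw)-h(v)$$

satisfies $H\ge0$, $H(0)=0$ and $H(\delta)+H(-\delta)>0$ for all $\delta>0$.

Put $T:=1/(H(\delta)+H(-\delta))$, which tends to $\infty$ as $\delta\to0$. By Helly's theorem, along a sequence $\delta\to0$ the functions $TH(\delta s)$ converge pointwise to a convex function $K:\mathbb R\to[0,\infty]$. It satisfies

$$K(0)=0,\qquad K(1)+K(-1)=1. \tag{10}$$

Define

$$F_\delta(x,y):=a(v)^{-1}\,T^{-m}e^{Th(v)x}\,\Phi(Txv+T\delta yw).$$

This function is totally nonnegative on every line. For $x>0$, (9) gives $F_\delta(x,y)\to x^me^{-xK(y/x)}$. Since $\Phi\le\Phi(0)$, we have $F_\delta(x,y)\to0$ for $x<0$, and $F_\delta(0,y)$ stays bounded.

We restrict to the line $y=sx+c$ and pass to a subsequence that also converges at $x=0$. It follows that, for all $s,c\in\mathbb R$, the function

$$f_{s,c}(x):=\begin{cases}x^m\exp\big(-xK(s+c/x)\big),&x>0,\\ 0,&x<0,\end{cases}$$

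is totally nonnegative, with a suitable value at $x=0$. As $K\ge0$, the product $e^{-x}f_{s,c}(x)$ is a Pólya frequency function unless it vanishes almost everywhere.

**Step 6: the contradiction.** First, $K$ is finite. Otherwise, after replacing $w$ by $-w$ if necessary, $K=\infty$ on some interval $[s_1,\infty)$ with $s_1>0$. Then $f_{s_1+1,-1}$ vanishes for $x\ge1$. By (10), it is positive when $1/x\in[s_1,s_1+2]$. This contradicts Proposition 6(1).

So $K$ is continuous. Proposition 6(2), applied to $e^{-x}f_{s,1}$, shows that $K$ is smooth on $(s,\infty)$ for every $s$. By (10), $K$ is not affine. Hence we can fix $s$ with $K''(s)>0$. The function

$$\psi(u):=\frac{K(s+u)-K(s)}u$$

is smooth, and $\psi'(0)=K''(s)/2>0$.

For every $c>0$, Proposition 6(3) provides a polynomial $p_c$ and some $\varepsilon>0$ such that

$$x^m\exp\big(-c\,\psi(c/x)\big)=e^{xK(s)}f_{s,c}(x)=p_c(x)+O(e^{-\varepsilon x})\qquad(x\to\infty).$$

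The expansion of the left-hand side in powers of $1/x$ therefore has no term $x^{-1}$. This means that the Taylor coefficient of $u^{m+1}$ in $\exp(-c\psi(u))$ vanishes for all $c>0$. However, this coefficient equals $e^{-c\psi(0)}$ times a polynomial in $c$ with leading term

$$\frac{(-c\,\psi'(0))^{m+1}}{(m+1)!}.$$

That polynomial is not identically zero, which is a contradiction. Hence $h$ is not a norm, and Step 2 applies. ∎

**Corollary 8.** *Let $d\ge2$ and let $k$ be a kernel as in Section 1 that is not a Gaussian, for example any kernel of finite smoothness. Then $k(X+b,X)$ is singular for some equispaced collinear set $X$ and some $b$.*

The implication from (iii) to (i) is elementary, and we claim no novelty for it. It concerns finite sets only: the bi-infinite shifted Gaussian matrix on $\mathbb Z^d$ is singular when a component of $b$ is a half-integer [1]. The univariate theory behind the converse is due to Schoenberg. The new ingredient is the rigidity shown in Steps 2–6, which uses lines in different directions.

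## 5 Examples

### 5.1 Optimal constants in one dimension

For $\Phi(x)=e^{-|x|}$ and $|b|\le q$, summing geometric series gives

$$\frac{E(b)}{E(0)}=\frac{\sinh(q-|b|)}{\sinh q}.$$

For Matérn kernels and Gaussians, put $\beta=|b|/q$. Poisson summation gives

$$\frac{E(b)}{E(0)}=\frac{\sum_{j\text{ odd}}\hat\Phi(\pi j/2q)\cos(\pi j\beta/2)}{\sum_{j\text{ odd}}\hat\Phi(\pi j/2q)}.$$

The table lists the limit as $q\to0$ and the largest $\beta$ for which this limit is at least the factor $\frac34$ of (1).

| Kernel | Limit of $E(b)/E(0)$ | Largest $\beta$ |
|---|---|---|
| Basic Matérn | $1-\beta$ | $0.25$ |
| Linear Matérn | $1-\frac32\beta^2+\frac12\beta^3$ | $\approx0.442$ |
| Gaussian | $\cos(\pi\beta/2)$ | $\approx0.460$ |

### 5.2 The assumption $d\ge2$ in Theorem 7

For $d=1$ and $\Phi=1/\cosh$, we have $\Phi(s-t)=2e^se^t/(e^{2s}+e^{2t})$. So $k(X+b,X)$ is a diagonally scaled Cauchy matrix and is always invertible. Thus Theorem 7 fails for $d=1$.

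In the plane, the product kernel $1/(\cosh x_1\cosh x_2)$ inherits invertibility on all axis-parallel Cartesian grids, for every shift. By Corollary 8, it nevertheless has a singular shifted matrix on an oblique line.

## 6 Conclusion and outlook

For Gaussian mixtures, the range of shifts that preserve definiteness is of order $q_X/d$, and no translation invariant kernel of the class in Section 1 achieves a better order. In one dimension, the range and the equivalence constant are known exactly for Gaussian mixtures. For $d\ge2$, invertibility under all shifts characterizes the Gaussians.

Two quantitative questions remain open. For Gaussian mixtures, we have not determined $d\,c_d(k)$ within the asymptotic range $[1,\pi e]$. Also, the proof of Theorem 7 does not bound the number of points or the ratio $\|b\|/q_X$ of the singular configuration.

## A Proof of Proposition 2

Put $\rho=e^{-4\pi^2s}$. Poisson summation and Jacobi's product formula [13, §21.3] give

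$$E_s(y)=2\sum_{j\ge0}\rho^{(j+1/2)^2}\cos((2j+1)\pi y)=\cos(\pi y)\,\Pi(y),$$

where

$$\Pi(y)=2\rho^{1/4}\prod_{j\ge1}(1-\rho^{2j})\big(1+2\rho^{2j}\cos(2\pi y)+\rho^{4j}\big).$$

The function $\Pi$ is positive and decreasing on $[0,\frac12]$. This proves the first part of (4). It also gives the second part:

$$f_s(b)=2\frac{d}{db}\Big[\sin(\pi b)\,\Pi(\tfrac12-b)\Big]\ge2\pi\cos(\pi b)\,\Pi(\tfrac12)=\cos(\pi b)f_s(0).$$

For (5), we take Laplace transforms in $s$ with variable $\lambda^2$, where $\lambda>0$. The transform of $p_s(x)$ is $e^{-\lambda|x|}/(2\lambda)$. By termwise summation, the transforms of $E_s(b)$ and $f_s(b)$ are

$$\frac{\sinh(\lambda(\frac12-b))}{2\lambda\cosh(\lambda/2)}\qquad\text{and}\qquad\frac{\cosh(\lambda b)}{\cosh(\lambda/2)}.$$

For $|z|\ge\frac12$, both sides of (5) have the transform $e^{-\lambda|z|}\cosh(\lambda b)/\lambda$. For $z=0$, the transforms agree because

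$$e^{-\lambda b}\cosh(\lambda/2)=\sinh\big(\lambda(\tfrac12-b)\big)+e^{-\lambda/2}\cosh(\lambda b).$$

Both sides of (5) are continuous in $s>0$, so they are equal. ∎

## B Proof of Proposition 3

We select a lattice by averaging, as in the Minkowski–Hlawka theorem, and then pass to a finite subset.

Fix $\rho\in(0,1)$ and $\vartheta\in(\pi/2,\pi)$ with $2e\vartheta/\rho\le\kappa$. Put

$$\ell=\Big(\frac d{2\pi e}\Big)^{1/2},\qquad\xi=\rho\ell\,e_1,\qquad b=\frac{\vartheta}{2\pi\rho\ell}\,e_1 .$$

Then $2\pi\xi^\top b=\vartheta$ and $\|b\|\le\frac\kappa d\cdot\frac\ell2$. By Stirling's formula, the ball $B_\ell$ of radius $\ell$ has volume at most $(\pi d)^{-1/2}$.

For a lattice $\Lambda$ of covolume one, Poisson summation gives

$$S_t(\zeta):=\sum_{x\in\Lambda}e^{-t\|x+b\|^2}\cos(2\pi\zeta^\top x)=\Big(\frac\pi t\Big)^{d/2}\sum_{\gamma\in\Lambda^*}e^{-\pi^2\|\zeta+\gamma\|^2/t}\cos\big(2\pi(\zeta+\gamma)^\top b\big).$$

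Let $S(\zeta):=\int_0^\infty S_t(\zeta)\,dt/t$. We use the second expression for $t\le\pi$ and the first for $t\ge\pi$. With

$$W(\zeta):=\int_1^\infty u^{d/2}e^{-\pi u\|\zeta\|^2}\frac{du}u,\qquad W_0(x):=\int_\pi^\infty e^{-t\|x\|^2}\frac{dt}t,$$

this yields

$$S(\xi)\le W(\xi)\cos\vartheta+W_0(b)+\sum_{\gamma\in\Lambda^*\setminus\{0\}}W(\xi+\gamma)+\sum_{x\in\Lambda\setminus\{0\}}W_0(x+b). \tag{11}$$

**Choice of the lattice.** Restricting the integral to $u\in[e,e^{1+1/d}]$ shows

$$W(\xi)\ge d^{-1}\exp\big(\tfrac d2(1-\rho^2e^{1/d})\big),$$

which grows exponentially in $d$. In contrast, $W_0(b)=O(\log d)$ and $\int W_0=2/d$.

The function $u^{d/2}e^{-\pi u\|\zeta\|^2}$ is a probability density in $\zeta$ with second moment $d/(2\pi u)$. Markov's inequality therefore gives

$$\int_{\|\zeta\|\ge\ell}W(\zeta)\,d\zeta\le\int_1^\infty\frac{d}{2\pi u\ell^2}\,\frac{du}u=e.$$

Now choose $\Lambda$ at random. By Siegel's theorem, with probability $1-o(1)$ the ball $B_\ell$ contains neither a nonzero point of $\Lambda$ nor a point $\xi+\gamma$ with $\gamma\in\Lambda^*\setminus\{0\}$. If $W$ is replaced by zero on $B_\ell$, the last two sums in (11) have total expectation at most $e+1<4$. So they are at most $8$ with probability at least $\frac12$.

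Recall that $\cos\vartheta<0$. For large $d$ we thus find a lattice with minimal distance at least $\ell$, with $\xi\notin\Lambda^*$ and with $S(\xi)<0$.

**Passage to a finite set.** For large $d$ we have $0<\|b\|<\ell$, so $b\notin\Lambda$. The same splitting of the integral shows that $S$ is even and continuous on the torus $\mathbb T=\mathbb R^d/\Lambda^*$ away from the origin. It also shows

$$\int_0^\infty|S_t(\zeta)|\,\frac{dt}t\le C\operatorname{dist}(\zeta,\Lambda^*)^{-d}.$$

Fix $x_0\in\Lambda\setminus\{0\}$ and put $D(\zeta)=1-e^{2\pi i\zeta^\top x_0}$. Then $S|D|^2$ is integrable on $\mathbb T$, and it is negative almost everywhere near $\pm\xi$. Take a nonzero, even, continuous real function supported there, and approximate it uniformly by an even real trigonometric polynomial $p$. For a sufficiently good approximation, $\int_{\mathbb T}S\,|Dp|^2<0$.

Write $D(\zeta)p(\zeta)=\sum_j\alpha_je^{2\pi i\zeta^\top x_j}$ with distinct $x_j\in\Lambda$. The coefficients are real, and they sum to zero since $D(0)=0$. The set $X=\{x_j\}$ satisfies $q_X\ge\ell/2$. By Fubini's theorem and Frullani's formula,

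$$0>\int_{\mathbb T}S\,|Dp|^2=\int_0^\infty\sum_{i,j}\alpha_i\alpha_je^{-t\|x_i-x_j+b\|^2}\frac{dt}t=-2\sum_{i,j}\alpha_i\alpha_j\log\|x_i-x_j+b\|. \qquad∎$$

## C Proof of Proposition 6

In (1), the Laplace transform is entire, and its product with $\Psi$ equals one. So $\Psi$ has no zeros. Hence all $\delta_j$ vanish and $\gamma>0$, which identifies $f$.

For (2) and (3), suppose first that $\gamma=0$ and that only finitely many $\delta_j$ are nonzero. By partial fractions, $f$ agrees almost everywhere with an exponential polynomial with real exponents on each side of some point $x_0$. This gives (3). In (2) we must have $x_0\le0$. Otherwise the left piece would vanish on $(-\infty,0)$ and hence on $(0,x_0)$. So (2) follows as well.

In the remaining case, $1/\Psi(y+i\omega)$ decays faster than every power of $|\omega|$, locally uniformly in $y$. Indeed, each factor satisfies

$$|1+\delta_j(y+i\omega)|\ge\max\{|1+\delta_jy|,\ |\delta_j\omega|\},$$

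and either there are infinitely many factors or $\gamma>0$. Laplace inversion then shows that $f$ agrees almost everywhere with a smooth function. This proves (2).

For (3), move the line of integration to the left. If $\Psi$ had no negative zero, then $f$ would decay faster than every exponential, contrary to $\lambda<\infty$. Crossing the largest negative zero $-\lambda'$ gives

$$f(x)=e^{-\lambda'x}\big(p(x)+O(e^{-\varepsilon x})\big)$$

with a polynomial $p\ne0$ coming from the residue. Necessarily $\lambda'=\lambda$. ∎
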